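# On the Speed of Evolution in Multicommodity Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Vöcking showed that the relative replicator dynamics reaches an $\epsilon$-approximate equilibrium in time $O(\epsilon^{-3}\ln r)$ for one commodity and $O(\epsilon^{-3}r)$ for several, where $r$ is the ratio between maximal and optimal latency. They asked how the second bound can be improved. We show that in these parameters it is tight, already for two commodities.

We then determine how much can be gained if paths have at most $D$ edges. For a fixed number $k$ of commodities, demands bounded away from zero and latency functions of bounded elasticity, we prove the bound $O(\epsilon^{-3}Q\ln(1+r/Q))$, where $Q=(D/\epsilon^3)^{2^{k-1}-1}$. For every $k\ge2$ we construct networks that match it up to a constant factor, provided that $\epsilon$ is small, $r$ is large and $D$ exceeds a constant times $\ln^2(\epsilon^{-1}\ln r)$.

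## 1 Introduction

The replicator dynamics describes agents who compare their routes with those of their peers and imitate the better ones. In a network with several commodities, the peers of an agent are those with the same source and sink. An agent is then content if its latency is not much above the average of its own commodity.

Fischer and Vöcking [8] studied how long it takes until all but an $\epsilon$-fraction of the agents are content up to a factor of $1+\epsilon$. For one commodity they obtained the upper bound $O(\epsilon^{-3}\ln r)$ and the lower bound $\Omega(\epsilon^{-1}\ln r)$. For several commodities their upper bound is $O(\epsilon^{-3}r)$. This leaves an exponential gap in $r$, and they posed the improvement of the multicommodity bound as an open problem.

We prove that two commodities can require time $\Omega(\epsilon^{-3}r)$. This is one end of a trade-off involving the number $k$ of commodities and the path length $D$. Fix $k$, a lower bound on the demands and an upper bound on the elasticity of the latency functions. For large $r$, the time of convergence is then at most of order
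$$\epsilon^{-3}\ln r,\qquad D\,\epsilon^{-6}\ln r,\qquad D^3\epsilon^{-12}\ln r,\qquad D^7\epsilon^{-24}\ln r,\quad\dots$$
for $k=1,2,3,4,\dots$ So the logarithm can be restored, but each further commodity doubles the exponent of $\epsilon$. Our main result is that this doubling really occurs. For $k\geq 2$, small $\epsilon$, large $r$ and $D$ at least a constant times $\ln^2(\epsilon^{-1}\ln r)$, we determine the worst-case time up to a constant factor, including the transition from linear to logarithmic growth in $r$.

The reason for the doubling is simple. A commodity that shifts its flow at rate $\sigma$ lowers its own latency at a relative rate of only $\sigma^2$. The same movement can raise the latency of a much cheaper commodity at relative rate $\sigma$. This keeps the cheaper commodity moving at rate $\sqrt\sigma$, and it can in turn drive a third one.

The closest later work is by Fischer, Räcke and Vöcking [7], who analyse round-based replication in terms of the elasticity. Their logarithmic bound for several commodities measures deviations on the scale of the overall average latency, so it does not make a cheap commodity content. Ackermann et al. [1] prove logarithmic bounds for imitation in symmetric atomic games, and Blum, Even-Dar and Ligett [4] give additive guarantees for no-regret agents. In atomic congestion games, approximate best responses converge quickly in symmetric games with bounded jumps [5] but not in asymmetric games [11]. Exponential lower bounds are also known for multiplicative weights in normal-form potential games [2]. These negative results use discrete or non-convex potentials, whereas the potential is convex in our setting. To our knowledge, the gap left in [8] has not been closed before.

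Our construction borrows three ideas. A sequence of ever cheaper links, populated by minorities that wake up in turn, is taken from the lower bound in [8]. Letting expensive players control cheap ones is familiar from [6, 11]. Comparing two numbers by intersecting sets of binary prefixes is a standard device, see e.g. [9].

Section 2 recalls the model. Section 3 introduces the potential functions and the networks we use, and Section 4 states the bounds. The proofs follow in Section 5, and Section 6 lists some open questions.

## 2 Known Models

### 2.1 Selfish Routing

We are given a directed network with edge set $E$ and $k$ commodities. Commodity $i$ has a source, a sink, the set $P_i$ of paths between them, and a demand $d_i>0$, where $\sum_i d_i=1$. A *population* $\boldsymbol x$ assigns a flow $x_p\ge0$ to each path, with $\sum_{p\in P_i}x_p=d_i$. The load of edge $e$ is $x_e=\sum_{p\ni e}x_p$. Every edge has a non-negative, non-decreasing, Lipschitz continuous latency function $l_e$. We write
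$$l_p=\sum_{e\in p}l_e(x_e),\qquad \bar l_i=d_i^{-1}\sum_{p\in P_i}x_pl_p .$$
As in [8], let $l_{\max}=\max_p\sum_{e\in p}l_e(1)$ and $l^*=\min_i\min_{\boldsymbol x}\bar l_i(\boldsymbol x)$. We assume $l^*>0$.

A function $l$ has *elasticity at most* $\eta$ if $l(\alpha x)\ge\alpha^\eta l(x)$ for all $x$ and all $\alpha\in[0,1]$. Polynomials of degree $\eta$ with non-negative coefficients are an example. We always take $\eta\ge1$.

### 2.2 The Relative Replicator Dynamics

The relative replicator dynamics of [8] is
$$\dot x_p=\rho_p\,x_p,\qquad \rho_p=1-l_p/\bar l_i\qquad(p\in P_i).\tag{1}$$

**Definition 1 ($\epsilon$-approximate equilibrium [8]).** *A population is at an* $\epsilon$-approximate equilibrium *if the paths $p\in P_i$ with $l_p\ge(1+\epsilon)\bar l_i$, taken over all $i$, carry a total flow of at most $\epsilon$.*

The *time of convergence* is the time until a solution of (1) first reaches such a population. We call $a_i=\sum_{p\in P_i}x_p\rho_p^2$ the *activity* of commodity $i$. Since $\sum_{p\in P_i}\dot x_p=0$, we have
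$$\sum_{p\in P_i}\dot x_p\,l_p=\sum_{p\in P_i}\dot x_p\,(l_p-\bar l_i)=-\bar l_i\,a_i .\tag{2}$$
Outside $\epsilon$-approximate equilibria, $\sum_i a_i\ge\epsilon^3$.

## 3 Interacting Commodities

### 3.1 Partial Potentials

By (2), the usual potential $\Phi=\sum_e\int_0^{x_e}l_e$ [3, 10] decreases at rate $\sum_i\bar l_ia_i$. It therefore hardly notices a cheap commodity. We consider instead the part of $\Phi$ that a group of commodities adds on top of the others.

**Definition 2 (partial potential).** *For a set $S$ of commodities, let $y_e$ be the load that $S$ puts on edge $e$, and let $z_e=x_e-y_e$. The* partial potential *of $S$ is $W_S=\sum_e\int_{z_e}^{x_e}l_e(x)\,dx$.*

In the next two propositions, all elasticities are at most $\eta$, all demands are at least $\delta$, all paths have at most $D$ edges, and $c,C>0$ depend only on $k$, $\eta$ and $\delta$.

**Proposition 1.** *For every set $S$ and every commodity $i$ we have $W_{S\cup\{i\}}\le W_S+\bar l_i$. If $S\neq\emptyset$, then*
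$$c\max_{i\in S}\bar l_i\le W_S\le\max_{i\in S}\bar l_i,$$
*and some $m\in S$ satisfies $W_{S\setminus\{m\}}\le(1-c)W_S$.*

A partial potential can increase, but only at a rate governed by the square root of the activity outside $S$.

**Proposition 2.** *Along every solution of (1),*
$$\dot W_S\le-\frac12\sum_{i\in S}\bar l_ia_i+C\,W_S\Big(D\sum_{i\notin S}a_i\Big)^{1/2}.$$

### 3.2 A Cascade of Ladders

We now construct a game with $k\ge2$ commodities that exploits this square root $k-1$ times. For convenience, every commodity has demand 1. Dividing all flows by $k$ and replacing $l_e(x)$ by $l_e(kx)$ gives total demand 1 without changing latencies, elasticities or the dynamics.

Informally, most agents of each commodity climb down a ladder of ever cheaper *rungs*. Small groups, the *drivers*, wake up one at a time. Each driver of commodity $j+1$ loads a *lift*, which raises the part of the ladder on which commodity $j$ stands. The rungs of commodity $j+1$ close *gates*, which keep commodity $j$ from returning to its old rungs. Finally, each driver of commodity 1 makes a small group of *victims* discontent.

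**Parameters.** We are given integers $h\ge2$, $\Lambda\ge1$ and $M_j,N_j$ for $1\le j\le k$. Put
$$\kappa_j=\frac{10^{-6}}{M_j},\qquad \tau_1=480N_1,\quad \tau_{j+1}=M_jN_j\tau_j,\qquad R_1=1,\quad R_j=\frac{2N_jR_{j-1}}{\kappa_j},$$
as well as $\Pi=\prod_{j\ge2}M_jN_j$ and $T=\Lambda\tau_{k+1}=\Lambda\Pi\tau_2$. We require
$$M_1\ge2,\qquad M_j\ge h^2\ \ (j\ge2),\qquad 1000\le N_j\le\frac{\tau_j}{480}\ \ (j\ge1),\qquad \Lambda\Pi+2<2^h.\tag{3}$$

For commodity $j$ we divide the time interval $[0,T)$ into *slots* of length $\tau_j$, *rounds* of $M_j$ slots and *epochs* of $N_j$ rounds. All three are half-open and numbered consecutively from 0. Thus epoch $g$ of commodity $j$ is slot $g$ of commodity $j+1$. Let $\langle n\rangle$ be the binary expansion of $n$ with $h$ digits, and let $\psi(x)=\min\{1,\max\{0,x-1\}\}$.

**Lifts and gates.** A *bundle* is a set of edges with the same latency function. A path *uses* a bundle if it contains one of its edges, and *occupies* it if it contains all of them. Every commodity $j<k$ owns the following bundles.

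- For $-2\le g\le T/\tau_{j+1}+2$, a lift $L_g$ of $16/\kappa_{j+1}$ edges. Their latency is $R_j(1+\psi(8x/\kappa_{j+1}))$ if $g\ge0$, and the constant $2R_j$ if $g<0$.
- For every non-empty binary string $w$ of length at most $h$, a gate $G_w$ of $48h$ edges with latency $R_j\min\{6,\max\{1/h,24x\}\}$.

**Bases.** Commodity $j$ has a *base* $n$ for every round $n$ and for the 50 integers following its last round. A base consists of a height $H_n$ and a set of bundles, and it has a step size $\gamma_n$.

- For $j=k$ there are no bundles, $H_n=R_k(1+1/N_k)^{\Lambda N_k-n}$ and $\gamma_n=H_n/N_k$.
- For $j<k$ let $g=\lfloor n/N_j\rfloor$ and $m=\lfloor g/M_{j+1}\rfloor$. The bundles are the lifts $L_{g-2},\dots,L_{g+2}$ and the $h$ gates $G_w$ for which $w$ is a prefix of $\langle m+2\rangle$. We set $\gamma_n=R_j/N_j$ and $H_n=(2+g)R_j-n\gamma_n\in(R_j,2R_j]$.

**Strategies.** Every strategy of commodity $j$ has a private edge and uses the bundles of one base.

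- For each round $n$ there is a *rung* $n$. It has base $n$ and a private edge of latency $H_n$. If $j\ge2$, it occupies those gates $G_{w0}$ of commodity $j-1$ for which $w1$ is a prefix of $\langle n\rangle$.
- For each slot $g$, lying in round $n$, there is a *driver* $g$. It has base $n+50$ and a private edge of latency $H_{n+50}+51\gamma_n\psi(x/\kappa_j)$. If $j\ge2$, it occupies the lift $L_g$ of commodity $j-1$.
- If $j=1$, then for each slot $g$, lying in round $n$, there is also a *victim* $g$. It has base $n+11$ and a private edge of latency $H_{n+11}$. Victim $g$ and driver $g$ share one further edge, their *trap*, of latency $10\gamma_n(1+\psi(8x/\kappa_1))$.

A strategy stands for one path for each choice of edges from the bundles it uses. We call this game the *cascade*.

**Proposition 3.** *The cascade can be embedded into an acyclic network with piecewise linear latency functions of elasticity at most 1. In this network $l^*\ge1$, $l_{\max}\le4R_ke^\Lambda$, and every path has at most $10^9k\max_{j\ge2}M_j$ edges.*

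**Proposition 4.** *There is an absolute constant $c_0>0$ such that every cascade has a solution of (1) with the following property. At all times $t\in[\tau_1,T)$, a flow of at least $c_0/M_1$ of commodity 1 has latency at least $(1+\frac1{8N_1})\,\bar l_1$.*

## 4 Speed of Convergence

For $0<\epsilon\le1$ and $D,r\ge1$ let
$$Q=\left(\frac{D}{\epsilon^3}\right)^{2^{k-1}-1},\qquad B_k(\epsilon,D,r)=\epsilon^{-3}\,Q\,\ln\Big(1+\frac rQ\Big).$$
The function $B_k$ is of order $\epsilon^{-3}r$ for $r\le Q$, and of order $\epsilon^{-3}Q\ln r$ for $r\ge 2Q^2$. Our main result is the following lower bound.

**Theorem 1.** *For every $k\ge2$ there is a constant $C_k$ with the following property. Let $\epsilon\le1/C_k$, $r\ge C_k$ and $D\ge C_k\ln^2(\epsilon^{-1}\ln r)$. Then there is a network with $k$ commodities of demand $1/k$, elasticities at most 1, paths of at most $D$ edges and $l_{\max}/l^*\le r$, in which the time of convergence from some initial population is at least $B_k(\epsilon,D,r)/C_k$. This population can be chosen positive on all paths.*

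The construction is optimal up to the constant.

**Theorem 2.** *Consider a network with $k\geq 1$ commodities of demand at least $\delta$, elasticities at most $\eta$, paths of at most $D$ edges and $l_{\max}/l^*\le r$. From every initial population the time of convergence is $O(B_k(\epsilon,D,r))$, where the constant depends only on $k$, $\eta$ and $\delta$.*

For $k=1$ we have $Q=1$, which gives the logarithmic bound of [8]. At the other extreme, we can apply Theorem 1 with $k=2$ and $D$ so large that $Q\ge r$.

**Corollary 1.** *For all sufficiently small $\epsilon$ and all sufficiently large $r$, there are a network with two commodities and $l_{\max}/l^*\le r$ and an initial population for which the time of convergence is $\Omega(\epsilon^{-3}r)$. Hence the bound $O(\epsilon^{-3}l_{\max}/l^*)$ of [8, Theorem 3] is tight in both parameters simultaneously.*

The theorems also show how quickly further commodities can replace long paths. Fix $k\ge2$ and a sufficiently small $\epsilon$. Among networks with equal demands and bounded elasticity, paths of length $\Theta(r^{1/(2^{k-1}-1)})$ are necessary and sufficient for a time of convergence linear in $r$.

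## 5 Proofs

We begin with the upper bound.

*Proof (of Proposition 1).* Adding a commodity $i\notin S$ to $S$ extends the range of integration on each edge by the load of $i$. The integrand is at most $l_e(x_e)$, so $W_S$ grows by at most $d_i\bar l_i\le\bar l_i$.

Next, $\sum_ey_el_e(x_e)=\sum_{i\in S}d_i\bar l_i$, and
$$y_el_e(x_e)\ge\int_{z_e}^{x_e}l_e\ge\frac{y_e}2\,l_e(x_e/2)\ge2^{-\eta-1}y_el_e(x_e).$$
Since $d_i\ge\delta$ and $\sum_id_i=1$, this gives both bounds on $W_S$.

Finally, let $y_{e,m}$ be the load of commodity $m$ on $e$. Then $W_S-W_{S\setminus\{m\}}=\sum_e\int_{z_e}^{z_e+y_{e,m}}l_e$. On each edge some $m\in S$ has $y_{e,m}\ge y_e/k$, and for this $m$ the integral is at least
$$\frac{y_e}{2k}\,l_e\Big(\frac{x_e}{2k}\Big)\ge(2k)^{-\eta-1}y_el_e(x_e).$$
Summing over the edges and averaging over $m$, we find an $m$ with $W_S-W_{S\setminus\{m\}}\ge(2k)^{-\eta-2}W_S$. □

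*Proof (of Proposition 2).* By (2),
$$\dot W_S=-\sum_{i\in S}\bar l_ia_i+\sum_e\dot z_e\,\big(l_e(x_e)-l_e(z_e)\big).\tag{4}$$
Edges without load contribute nothing and are ignored. The elasticity bound and Bernoulli's inequality give $0\le l_e(x_e)-l_e(z_e)\le\eta\,(y_e/x_e)\,l_e(x_e)$.

Put $\omega_e=\max\{\dot z_e,0\}/x_e$ and $a=\sum_{i\notin S}a_i$. Since $\rho_p\le1$, we have $\omega_e\le1$. By the Cauchy–Schwarz inequality, $\dot z_e^2\le z_e\sum x_p\rho_p^2$, where the sum is over the paths through $e$ of commodities outside $S$. Hence
$$\sum_ex_e\omega_e^2\le Da.\tag{5}$$
The last sum in (4) is at most
$$\eta\sum_ey_e\,l_e(x_e)\,\omega_e=\sum_{i\in S}\sum_{p\in P_i}\eta\,x_p\sum_{e\in p}l_e(x_e)\,\omega_e .$$
For the term of a path $p\in P_i$ there are two cases.

1. $l_p\ge8\eta\bar l_i$. Then $\rho_p^2\ge(l_p/2\bar l_i)^2\ge2\eta\,l_p/\bar l_i$. The term is at most $\eta x_pl_p\le\frac12\bar l_ix_p\rho_p^2$. These terms add up to at most $\frac12\sum_{i\in S}\bar l_ia_i$.
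2. $l_p<8\eta\bar l_i$. The term is at most $8\eta^2\bar l_i\,x_p(\sum_{e\in p}\omega_e^2)^{1/2}$. By Cauchy–Schwarz and (5), these terms add up to at most $8\eta^2\sqrt{Da}\,\max_{i\in S}\bar l_i$.

The claim now follows from Proposition 1. □

*Proof (of Theorem 2).* Scale the latencies so that $l^*=1$, and consider a time interval containing no $\epsilon$-approximate equilibrium. The order of the commodities by latency may change over time, so we work with
$$U_j=\min_{|S|=j}W_S\qquad(0\le j\le k).$$
We have $U_0=0$, $U_k=\Phi$, and $c\le U_j\le r$ for $j\ge1$. The $U_j$ are locally Lipschitz, so at almost every time all of them are differentiable. Fix such a time and choose minimising sets $S_j$. Then $\dot U_j=\dot W_{S_j}$, because $W_{S_j}-U_j$ has a minimum at this time.

If $j\ge1$ and $i\notin S_j$, we may exchange $i$ for the element $m\in S_j$ given by Proposition 1. This yields $U_j\le(1-c)U_j+\bar l_i$. Hence
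$$\bar l_i\ge c\,U_j\qquad\text{for } i\notin S_j,$$
which is also true for $j=0$.

Define the *rank* of $i$ as the least $j$ such that $i$ belongs to all of $S_j,\dots,S_k$. If $i$ has rank $j$, then $i\notin S_{j-1}$, and therefore
$$U_j\le U_{j-1}+\bar l_i\le(1+1/c)\,\bar l_i .$$
Let $A_j$ be the total activity of the commodities of rank $j$, and let $A_{>j}=\sum_{m>j}A_m$. Commodities of rank $j$ lie in $S_j$, and commodities outside $S_j$ have rank greater than $j$. So Proposition 2 gives
$$\frac{d}{dt}\ln U_j\le-c_1A_j+C_1\sqrt{D\,A_{>j}}\tag{6}$$
with constants $0<c_1\le C_1$ depending only on $k,\eta,\delta$.

Let $\beta=2(kC_1/c_1)^2D/\epsilon^3$ and $\theta_j=\beta^{2^{j-1}-1}$. Then $\theta_1=1$, $\theta_{j+1}=\beta\theta_j^2$ and $\theta_k=O(Q)$. Our potential function is
$$\Psi=\sum_{j=1}^k\theta_j\ln U_j .$$
For $j<k$, the inequality of arithmetic and geometric means gives
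$$\theta_jC_1\sqrt{DA_{>j}}\le\frac{c_1\epsilon^3}{4k}+\frac{c_1}{2k}\,\theta_{j+1}A_{>j}\le\frac{c_1\epsilon^3}{4k}+\frac{c_1}{2k}\sum_m\theta_mA_m .$$
For $j=k$ the left-hand side vanishes. Substituting into (6) and using $\sum_mA_m\ge\epsilon^3$, we obtain
$$\dot\Psi\le-\frac{c_1}2\sum_m\theta_mA_m+\frac{c_1\epsilon^3}4\le-\frac{c_1\epsilon^3}4 .\tag{7}$$

By (2) we also have $\dot\Phi\le-\epsilon^3$, which is the argument of [8]. The final part of the interval, where $\Phi\le Q$, therefore has length at most $\epsilon^{-3}\min\{r,Q\}=O(B_k)$.

An initial part with $\Phi>Q$ exists only if $r>Q$. Since $\theta_j\le\sqrt{\theta_k}$ for $j<k$, the decrease of $\Psi$ during this part is at most
$$\theta_k\ln(r/Q)+k\sqrt{\theta_k}\,\big(\ln(r/Q)+\ln(Q/c)\big)=O\big(Q\ln(1+r/Q)\big).$$
By (7), this part has length $O(B_k)$ as well. □

We turn to the lower bound.

*Proof (of Proposition 3).* We arrange the edges of the cascade in layers. The first layer contains all private edges and the second all traps. Number the edges within each bundle. For each commodity $j<k$, two lift edges share a layer if they have the same number and the indices of their lifts agree modulo 5. Two gate edges share a layer if they have the same number and their strings have the same length. Every path of the cascade contains at most one edge from each layer.

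Order the layers and give each edge its own two endpoints. For every path of the cascade, add connecting edges of latency 0 that lead from the source of its commodity through its edges, in the order of the layers, to its sink. Other source–sink paths may arise. They too contain a private edge and at most one edge from each layer.

The number of layers is
$$2+\sum_{j\ge2}\big(80/\kappa_j+48h^2\big)\le10^8k\max_{j\ge2}M_j,$$
which gives the bound on the path length. Private edges have latency between 1 and $2R_ke^\Lambda$, so $l^*\ge1$. A trap has latency at most 1. The layers of commodity $j-1$ contribute at most $(160/\kappa_j+288h^2)R_{j-1}\le R_j/10$ to any path. Since the $R_j$ grow by a factor of more than 2, we get $l_{\max}\le4R_ke^\Lambda$.

Elasticity at most 1 means that $l(x)/x$ is non-increasing. This holds for the gates. Every other latency function has the form $a+b\,\psi(x/z)$ with $a\ge b\ge0$, for which it holds as well. □

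*Proof (of Proposition 4).* We split the flow of every strategy evenly over its paths and put no flow on other paths. All edges of a bundle then have the same load, and all paths of a strategy have the same latency. It therefore suffices to solve (1) with strategies in place of paths. We omit the index $j$ when the commodity is clear.

**Step 1: Latencies.** Let $b_n$ be $H_n$ plus the latency of one edge from each bundle of base $n$. On the bundles it occupies, a rung pays at most $288h^2R_{j-1}\le R_j/(4N_j)$, and a driver pays at most $32R_{j-1}/\kappa_j=16R_j/N_j$. A trap costs at most $20R_1/N_1$.

From now on $\nu$ denotes the current round of the commodity under consideration, and $\gamma=\gamma_\nu$. Since $\gamma\ge R/N$, a strategy $p$ of round $n$ satisfies
$$\begin{aligned}0&\le l_p-b_n\le\gamma/4&&\text{if $p$ is a rung,}\\ 0&\le l_p-b_{n+50}-51\gamma_n\psi(x_p/\kappa)\le20\gamma&&\text{if $p$ is a driver.}\end{aligned}\tag{8}$$

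Let $j<k$ and consider a base with parameter $m$. Looking at the first digit in which $\langle m+2\rangle$ and $\langle n'\rangle$ differ, we see the following.

> (G) Rung $n'$ of commodity $j+1$ occupies exactly one gate of the base if $n'\ge m+3$, and none otherwise.

Commodity $j$ itself puts load at most $1/(48h)$ on a gate edge. The loads of the $h$ gate edges of a base thus add up to at most $1+1/48$. A gate edge has latency at most $R(1/h+24x)$, so these edges cost at most $26R$ together. The lifts cost at most $10R$, and everything else at most $3R$. Hence, for every population,
$$R_j\le l_p\le40R_j\qquad\text{for all strategies of a commodity } j<k.\tag{9}$$

**Step 2: Boundary conditions.** Introduce a weight $u_p>0$ for each strategy. Within each commodity let $X=1/\sum_qu_q$ and $x_p=Xu_p$. Let $l_{\rm cur}$ be the latency of rung $\nu$. We consider, for all commodities simultaneously, the system
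$$\frac d{dt}\ln u_p=\frac{l_{\rm cur}-l_p}{\min\{\bar l,\;40N\gamma\}}\tag{10}$$
with one condition for each strategy:

- a rung has weight 1 at the start of its round;
- a driver has weight $\kappa/16$ at the start of its slot;
- a victim has weight $\kappa/32$ at the start of its slot.

The right-hand side of (10) is bounded and Lipschitz in $\ln\boldsymbol u$, and it changes its form only finitely often. In terms of $\boldsymbol v=\ln\boldsymbol u(0)$, the conditions therefore read $\boldsymbol v+f(\boldsymbol v)=\boldsymbol v^*$ for a fixed vector $\boldsymbol v^*$ and a bounded continuous map $f$. By Brouwer's theorem, applied to a large ball, $\boldsymbol v\mapsto\boldsymbol v^*-f(\boldsymbol v)$ has a fixed point. We fix the resulting solution.

The current rung keeps weight 1 throughout its round. So $X$ is its flow, and $x_p\le u_p$ for all $p$. We say that $p$ *grows* if $l_p\le l_{\rm cur}-\gamma/4$, and that it *shrinks* if $l_p\ge l_{\rm cur}+\gamma/4$. By (10) and (3), $\ln u_p$ then increases or decreases, respectively, at a rate of at least $1/(160N)\ge3/\tau$.

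**Step 3: An ordered commodity keeps to its schedule.** Call a commodity *ordered* if at all times
$$\begin{aligned}b_n&\ge b_\nu+\gamma&&\text{for } n<\nu,\\ b_n&\le b_\nu-0.95\min\{n-\nu,50\}\,\gamma&&\text{for } n>\nu,\\ b_n&\ge b_\nu-(n-\nu)\gamma&&\text{for }\nu\le n\le\nu+50.\end{aligned}\tag{11}$$
Let $\varphi(i)=\min\{1,e^{-3(|i|-51)}\}$. We claim that an ordered commodity has the following properties on $[0,T)$.

- (a) Rung $n\ne\nu$ has weight at most $e^{-3M(|n-\nu|-1)}$.
- (b) A driver has flow at most $\kappa/16$ before its slot.
- (c) $X\ge1/4$, and the drivers and victims of round $n$ have total flow at most $16\cdot10^{-6}\varphi(n-\nu)$.
- (d) A driver of round $n$ has flow at least $\kappa/4$ from the end of its slot to the end of round $n+3$.
- (e) $\bar l\le40N\gamma$.

By (8) and (11), a rung grows before its round and shrinks after it. This proves (a).

Let $p$ be a driver of round $n$. If $\nu\le n+3$ and $u_p\le\kappa$, then $l_p\le b_\nu-0.95\cdot47\gamma+20\gamma$, so $p$ grows. In particular, its weight cannot come down to $\kappa/16$ from above before its slot. It is therefore at most $\kappa/16$, and growing, at all times before its slot. This proves (b). Since $e^3>16$, the weight reaches $\kappa$ within the slot, and it stays at least $\kappa$ until the end of round $n+3$. So (d) will follow from (c).

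Let $p$ be a victim of round $n$, and consider a time before its slot. If $u_p\le\kappa/16$, then by (b) its trap has load at most $\kappa/8$. Hence $l_p\le b_\nu-0.95\cdot11\gamma+10\gamma$, and $p$ grows. As for the drivers, it follows that $p$ grows at all times before its slot.

To prove (c), let $\xi\in(0,1]$ be the infimum of $X$ over $[0,T)$. It is positive because the right-hand side of (10) is bounded. Let $p$ be a driver or victim of round $n$ whose slot has begun, so that $\nu\ge n$ and $\gamma_n\ge\gamma$. If $u_p\ge2\kappa/\xi$, then $x_p\ge2\kappa$. In this case (11) gives $l_p\ge b_\nu-50\gamma+51\gamma$ for a driver and $l_p\ge b_\nu-11\gamma+20\gamma$ for a victim, so $p$ shrinks. Thus $u_p$ never exceeds $2\kappa/\xi$.

From round $n+51$ on, $p$ shrinks regardless of its weight, by the first line of (11). Together with its growth before its slot, this shows
$$u_p\le(2\kappa/\xi)\,\varphi(n-\nu)$$
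at all times. Each round has at most $2M$ drivers and victims, and $\sum_{i\in\mathbb Z}\varphi(i)\le104$. By (a), the rungs have total weight at most $3.01$. Therefore
$$1/X\le3.01+416\cdot10^{-6}/\xi$$
at all times. Taking the supremum of the left-hand side gives $\xi\ge1/4$, and (c) follows.

For $j<k$, property (e) is contained in (9). For $j=k$, a strategy of round $n$ has latency at most $2H_n\le2H_\nu e^{|n-\nu|/1000}$. If $|n-\nu|=51+i$ with $i\ge1$, then by (a) and (c) the strategies of round $n$ have total flow at most $e^{-3i}$. Hence
$$\bar l\le2H_\nu e^{0.051}\Big(1+2\sum_{i\ge1}e^{-2.999\,i}\Big)\le3H_\nu=3N\gamma .$$

**Step 4: All commodities are ordered.** We use downward induction. For commodity $k$ we have $b_n=H_n$, and (11) follows from $N\ge1000$ and
$$1-\frac iN\le\Big(1+\frac1N\Big)^{-i}\le1-\frac i{N+i}.$$

Now suppose that commodity $j+1$ is ordered, and write $M'=M_{j+1}\ge4$ and $\kappa'=\kappa_{j+1}$. Consider a time in epoch $g$ of commodity $j$. Commodity $j+1$ is then in slot $g$ and in round $\nu'=\lfloor g/M'\rfloor$.

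Commodity $j$ puts load at most $\kappa'/16$ on a lift edge. By (b), the lifts $L_i$ with $i>g$ have latency $R$. By (d), or by definition if $i<0$, those with $i<g$ and $\lfloor i/M'\rfloor\ge\nu'-3$ have latency $2R$. The lift $L_g$ has latency $(1+\vartheta)R$ for some $\vartheta\in[0,1]$.

Consider base $n$, and let $g'=\lfloor n/N\rfloor$ and $m=\lfloor g'/M'\rfloor$. If $m\ge\nu'-2$, the previous paragraph covers all its lifts. If $g'\ge g-2$, then $m\ge\nu'-1$, so by (G) only rungs $n'\ge\nu'+2$ occupy its gates. By (a), these rungs have total flow at most $2e^{-3M'}\le1/(48h)$. Each of its gate edges then has load at most $1/(24h)$, and the gates cost exactly $R$ together. There are four cases.

1. $|g'-g|\le2$. Adding up lifts and gates gives $b_n-H_n=(8+\vartheta+g-g')R$.
2. $g'\ge g+3$. All five lifts have latency $R$, so $b_n-H_n=6R$.
3. $g'\le g-3$ and $m\ge\nu'-2$. All five lifts have latency $2R$, so $b_n-H_n\ge11R$.
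4. $g'\le g-3$ and $m\le\nu'-3$. By (G) and (c), one gate has load at least $1/4$ and hence latency $6R$. Again $b_n-H_n\ge11R$.

In the first case $b_n=(10+\vartheta+g)R-n\gamma$, so $b_n-b_\nu=(\nu-n)\gamma$. In particular,
$$b_n-b_\nu=(\nu-n)\gamma\qquad\text{for }|n-\nu|\le N.\tag{12}$$
In the other cases we use $b_\nu-H_\nu\in[8R,9R]$ and $|H_n-H_\nu|<R$. They show that $b_n-b_\nu$ has the sign of $\nu-n$ and absolute value at least $R=N\gamma$. Hence commodity $j$ is ordered.

Property (e) now holds for all commodities, so the denominator in (10) is always $\bar l$. Therefore
$$\frac{\dot x_p}{x_p}=\frac d{dt}\ln u_p-\sum_qx_q\frac d{dt}\ln u_q=1-\frac{l_p}{\bar l},$$
and $\boldsymbol x$ solves (1).

**Step 5: The victims.** Consider commodity 1. By (9), (11) and (12), we have $b_n-b_\nu\le40\gamma\max\{\nu-n,0\}$ for all $n$. By (a) and (12), the rungs contribute at most
$$\gamma+40\gamma\sum_{i\ge2}i\,e^{-6(i-1)}\le2\gamma$$
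to $\bar l-b_\nu=\sum_px_p(l_p-b_\nu)$. By (c), the drivers and victims contribute at most
$$16\cdot10^{-6}\,\gamma\sum_{i\in\mathbb Z}(40|i|+71)\,\varphi(i)\le16\cdot10^{-6}\cdot1.2\cdot10^5\,\gamma\le2\gamma .$$
Hence $\bar l\le b_\nu+4\gamma$.

During slot $g+1$, the trap of victim $g$ has latency $20\gamma$ by (d). Since $\bar l\le40N\gamma$, the latency of this victim is at least
$$b_\nu+9\gamma\ge\bar l+5\gamma\ge\Big(1+\frac1{8N}\Big)\bar l .$$

It remains to bound its flow. During slots $g$ and $g+1$ its latency is at most $b_\nu+10\gamma$ by (12), and $\bar l\ge R$. So the logarithm of its weight decreases by at most $2\tau_1\cdot10/N=9600$. As $X\ge1/4$, its flow stays at least $e^{-9600}\kappa_1/128$. This proves the claim with $c_0=10^{-6}e^{-9600}/128$. □

*Proof (of Theorem 1).* All implied constants depend only on $k$. Let $q=\min\{r,Q\}$ and put
$$N_1=\Big\lfloor\frac1{16\epsilon}\Big\rfloor,\quad M_1=\Big\lfloor\frac{c_0}{2k\epsilon}\Big\rfloor,\quad h=\lceil\log_2(q\ln r)\rceil+2,\quad\Lambda=\Big\lfloor\ln\frac{3r}q\Big\rfloor .$$
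Furthermore, let $\hat M=\lfloor D/(10^9k)\rfloor$ and $K=12\,(2\cdot10^6)^{k-1}$.

If $C_k$ is large, then $N_1\ge1000$, $M_1\ge2$, $1\le\Lambda\le\ln r$ and $\tau_2=\Theta(\epsilon^{-3})$. We have both $h=O(\ln r)$ and $h=O(\ln D+\ln(\epsilon^{-1}\ln r))$. The second estimate makes $h^2/D$ arbitrarily small as $C_k$ grows. Since $Q\ge D^{k-1}$, a large $C_k$ also ensures
$$h^2\le\hat M\qquad\text{and}\qquad(1000h^2)^{k-1}\le q/K .$$

Start with $M_j=h^2$ and $N_j=1000$ for all $j\ge2$, so that $\Pi\le q/K$. In unit steps, raise $M_2$ to $\hat M$, then $N_2$ to $\tau_2/480$, then $M_3$ to $\hat M$, then $N_3$ to $\tau_3/480$, and so on. Stop early if the next step would make $\Pi$ exceed $q/K$. The conditions (3) hold throughout.

A step at most doubles $\Pi$, so an early stop leaves $\Pi\ge q/(2K)$. Otherwise we end with $\tau_{j+1}=\hat M\tau_j^2/480$ for all $j\ge2$. The numbers $\hat M\tau_j/480$ are then squared from one commodity to the next, which gives
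$$\Pi=\frac{\tau_{k+1}}{\tau_2}=\Big(\frac{\hat M\tau_2}{480}\Big)^{2^{k-1}-1}=\Omega(Q).$$
In both cases $\Pi=\Omega(q)$.

Take the network of Proposition 3, rescaled to total demand 1. Its paths have at most $D$ edges. Since $R_k=(2\cdot10^6)^{k-1}\Pi\le q/12$, we have $l_{\max}/l^*\le4R_ke^\Lambda\le r$.

Start the dynamics from the population that the solution of Proposition 4 reaches at time $\tau_1$. A flow of at least $2\epsilon$ then has latency at least $(1+2\epsilon)\bar l_1$ throughout a closed time interval of length
$$T/2=\Lambda\Pi\tau_2/2=\Omega\big(\epsilon^{-3}q\ln(3r/q)\big)=\Omega\big(B_k(\epsilon,D,r)\big).$$
Solutions of (1) depend continuously on their initial values. We can therefore move a sufficiently small amount of flow to every unused path without creating an $\epsilon$-approximate equilibrium in this interval. □

## 6 Conclusions and Open Problems

The linear multicommodity bound of Fischer and Vöcking cannot be improved in terms of $\epsilon$ and $r$ alone. For a fixed number of commodities, bounded elasticity and demands bounded away from zero, it can be replaced by $B_k(\epsilon,D,r)$. In the range of Theorem 1, no further improvement beyond a constant factor is possible. As in [8], the lower bound starts from a population with very small minorities, and we made no attempt to optimise its constants.

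Some questions remain.

- The gates force $D$ to be at least of order $\ln^2(\epsilon^{-1}\ln r)$. Is Theorem 2 also tight for paths of constant length?
- The constant in Theorem 2 depends on the smallest demand and on the elasticity. Can either dependence be removed?
- Our latency functions have elasticity at most 1 but up to three linear pieces. Does Theorem 1 hold for affine functions?
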